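# The Cost of Accurate Dominance in Polytree PCP-Nets

Claude

*Autonomous unpublished manuscript*

### Abstract

We study what it costs to answer dominance queries with guaranteed accuracy in binary PCP-nets whose dependency graph is a polytree. Cornelio et al. enclose the dominance probability of such a net in an interval that is computable in time polynomial in the size $N$ of the net. We show that, under the Exponential Time Hypothesis, no polynomial method can always return an interval shorter than $[0,1]$. Indeed, even for ordinary polytree CP-nets with complete tables, dominance cannot be decided in time $N^{o(\log N)}$. We then determine the cost of accuracy in terms of the largest number $k$ of parents. Up to polynomial factors, additive error costs $2^{\Theta(k^2)}$ and relative error costs $2^{2^{\Theta(k)}}$: in each case we give an algorithm and a matching conditional lower bound. For the exact value no function of $k$ suffices, unless FPT = W[1].

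## 1. Introduction

Many decisions come down to comparing two options, each described by a list of features. CP-nets (Boutilier et al., 2004) support such comparisons through local statements such as *with fish, I prefer white wine to red*. PCP-nets (Bigot et al., 2013; Cornelio et al., 2013) attach a probability to each statement. One option dominates another if a chain of statements leads from the first to the second. In a PCP-net this is a random event, and a dominance query asks for its probability.

**Motivation and Question.** Cornelio et al. (2021) answer such queries approximately when the features are binary and the dependency graph is a polytree. With $n$ features and at most $k$ parents per feature, their lower and upper bounds take $O(n2^k)$ operations. A feature with $k$ parents has a table of $2^k$ rows, so this is polynomial in the size $N$ of the net, however large $k$ is. In their experiments the bounds are close on average, but they move apart as $k$ grows.

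This suggests a question. *What accuracy can be guaranteed on polytrees in time polynomial in the tables, and what does more accuracy cost?* The analogy with Bayesian networks is encouraging, since exact inference on polytrees is polynomial in the size of the tables (Pearl, 1988).

**Summary of Results.** The analogy fails. Under the Exponential Time Hypothesis (ETH), polynomial time does not suffice even to tell probability 0 from probability 1. Uncertainty adds a second difficulty: dominance in a polytree CP-net is decidable in quasi-polynomial time, but deciding whether it has positive probability in a polytree PCP-net is NP-complete. We match both obstacles with algorithms that are fixed-parameter tractable in $k$.

| Task | Algorithm | Lower bound |
|---|---|---|
| Dominance in a CP-net | $2^{k^2+O(k)}\,n$ operations | no $2^{o(k^2)}N^{o(\log N)}$ |
| Probability, additive error $\varepsilon$ | $2^{k^2+O(k)}\,\mathrm{poly}(N,1/\varepsilon)$ | no $2^{o(k^2)}N^{o(\log N)}$ |
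| Probability, relative error $\varepsilon$ | $2^{O(2^k)}\,\mathrm{poly}(N,1/\varepsilon)$ | NP-hard; no $2^{2^{o(k)}}\mathrm{poly}(N)$ |
| Probability, exact | | no $f(k)\,\mathrm{poly}(N)$ |

Table 1: Results for binary polytrees. The first lower bound assumes ETH and the last assumes FPT ≠ W[1]. The two middle rows concern randomized algorithms and assume randomized ETH.

**Related Work.** Brafman and Domshlak (2003) solve planning problems with polytree causal graphs in time $n^{O(k)}$ by computing how often each variable can change. Boutilier et al. (2004) apply this to CP-nets, assuming that $k$ is constant. Their conclusion is sometimes quoted without that assumption (e.g., Lukasiewicz & Malizia, 2019). We remove $k$ from the exponent of $n$. We also show that the bound $N^{O(\log N)}$ implicit in their work is optimal under ETH.

The closest hardness result is due to Giménez and Jonsson (2008, Theorem 6.4), who prove NP-completeness for polytree CP-nets with *partially specified* tables. As they point out, complete tables would make their reduction exponential. It therefore does not exclude an algorithm polynomial in $N$.

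For PCP-nets with at most one parent per feature, Bigot et al. (2013) compute the dominance probability in time exponential in the square of the distance between the outcomes. Their Theorem 3 decides in linear time whether it is positive. They also state a #P-hardness result for acyclic nets. Read literally, its side conditions confine each connected component to at most 85 features, where enumeration is polynomial, so we do not use it as a hardness result for polytrees. Other borrowed techniques are credited where they appear.

**Organization.** Section 2 gives the background, and Section 3 translates dominance into a problem about walks in a hypercube. Sections 4, 5 and 6 treat additive error, relative error and exact values. Section 7 concludes. All proofs are in Appendix A.

## 2. Background and Preliminaries

### 2.1 CP-nets and PCP-nets

All features take values in $\{0,1\}$, and an *outcome* assigns a value to each feature. The dependency graph is always a *polytree*, by which we mean a directed graph whose underlying undirected graph is a forest.

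**Definition 1.** A *CP-net* gives each feature $X$ a table $w_X:\{0,1\}^{Pa(X)}\to\{0,1\}$, where $w_X(u)$ is the *less* preferred value of $X$ when its parents have values $u$. A *worsening flip* changes one feature to its currently less preferred value. For $o\ne o'$, we write $o\succ o'$ if a sequence of worsening flips leads from $o$ to $o'$.

**Definition 2.** A *PCP-net* gives each row $w_X(u)$ a rational probability of being 1. Drawing all rows independently yields an *induced* CP-net. The *dominance probability* $\mathbb P(o\succ o')$ is the probability that $o\succ o'$ holds in it.

Every row is listed in the input, so the input length satisfies $N\ge\max\{n,2^k\}$. We assume $o\neq o'$, and we rename values so that $o$ assigns 0 to every feature. We write a one-parent table as the pair $(w(0),w(1))$.

**Example 1.** Take the chain $X\to Y\to Z$ and $o'=101$. Let $w_X=1$ and $w_Y=(1,0)$. Let $w_Z(0)=0$, and let $w_Z(1)=1$ with probability $q$. If $w_Z(1)=1$, then $000,010,011,111,101$ is a worsening sequence. Otherwise $Z$ cannot flip. Hence $\mathbb P(o\succ o')=q$, while the interval of Cornelio et al. (2021, Definitions 15 and 17) is $[0,1]$ for every $q$.

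### 2.2 Complexity Assumptions and Estimation

By Impagliazzo, Paturi, and Zane (2001), ETH implies that 3-SAT with $\nu$ variables and $\mu$ clauses has no $2^{o(\nu+\mu)}$-time algorithm. *Randomized ETH* implies the same for bounded-error algorithms. Our randomized algorithms succeed with probability at least $3/4$ and may toss coins of rational bias.

We use two further results.

- **Multicoloured Clique** (Fellows et al., 2009). Given a graph with its vertices partitioned into $q$ classes, deciding whether some clique meets every class is W[1]-hard with parameter $q$.
- **Union estimation** (Karp, Luby, & Madras, 1989). Suppose that for each of $K$ events we can compute its probability, sample conditionally on it, and test membership. For $0<\eta\le 1$, $O(K\eta^{-2}\log(1/\beta))$ samples estimate the probability of their union within a factor $e^{\pm\eta}$, except with probability $\beta$. The estimate is the sum of the $K$ probabilities times a fraction whose denominator is the number of samples.

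## 3. Flip Counts and Walks

### 3.1 Flip Vectors

As the $d$ parents of a feature flip, their joint value traces a walk in the hypercube $\{0,1\}^d$. Vectors are compared coordinatewise, and $|a|=\sum_i a_i$.

**Definition 3.** Let $w$ be a table on $\{0,1\}^d$ and let $W$ be a walk from $\mathbf 0$. Its *count* $c(W)\in\mathbb N^d$ lists the number of steps in each direction. A step is *useful* if it changes the value of $w$, and *wasted* otherwise. The *value* of $W$ is $w(\mathbf 0)$ plus the number of useful steps. For a *budget* $a\in\mathbb N^d$, let $F_w(a)$ be the largest value of a walk with count at most $a$.

The function $F_w$ is nondecreasing, and $F_w(a)\le 1+|a|$. Extending a walk never lowers its value, so the maximum is attained with count exactly $a$.

**Definition 4.** A *flip vector* gives each feature $X$ an integer $t_X\ge0$ such that
$$t_X\equiv o'_X \pmod 2\qquad\text{and}\qquad t_X\le F_{w_X}\big((t_Y)_{Y\in Pa(X)}\big).$$
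The *greedy pass* visits the features in topological order. It sets $m_X$ to the largest integer of parity $o'_X$ that is at most $F_{w_X}((m_Y)_{Y\in Pa(X)})$, and fails if $m_X<0$.

The following lemma is in substance due to Brafman and Domshlak (2003). We prove it in the form we need.

**Lemma 1.** *In a polytree CP-net, the numbers of flips along any worsening sequence from $o$ to $o'$ form a flip vector, and all entries of a flip vector are at most $n$. The following are equivalent: $o\succ o'$; a flip vector exists; the greedy pass succeeds.*

**Example 2.** The sequence in Example 1 has flip vector $(1,2,1)$. The lower bound of Cornelio et al. is the probability that $o'$ itself is a flip vector. It therefore misses every sequence in which some feature flips twice.

### 3.2 Short Walks

Budgets can be as large as $n$. We now show that $F_w$ is nevertheless determined by walks whose length depends only on $d$. The proof removes cycles, as is common for Parikh images of automata (e.g., Kopczyński & To, 2010).

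**Definition 5.** The *type* of a walk is $\tau=(c,S,\ell)$, where $c$ is its count, $\ell$ is its value, and $S$ is the set of directions in which it has a useful step. Put
$$\Phi_\tau(a)=\ell+\sum_{i\in S}2\left\lfloor\frac{a_i-c_i}{2}\right\rfloor\quad\text{if }a\ge c,$$
and $\Phi_\tau(a)=-\infty$ otherwise. Let $\mathcal T(w)$ be the set of types of walks with at most $(d+1)2^d$ steps.

**Lemma 2.** *For all $w$ and $a$ we have $F_w(a)=\max_{\tau\in\mathcal T(w)}\Phi_\tau(a)$. The set $\mathcal T(w)$ can be listed in time $2^{d^2+O(d)}$.*

### 3.3 From a Table to a Net

All our hard instances have one large table. Incoming chains supply its budgets, and an outgoing chain demands a given number of flips. Chains that multiply flips appear in Boutilier et al. (2004), and Giménez and Jonsson (2008) use a chain to demand them.

**Lemma 3.** *Let $w$ be a random table on $\{0,1\}^d$ with independent rows, and let $b\ge1$. Let $\mathcal A_1,\dots,\mathcal A_d\subset\mathbb N$ be finite nonempty sets, each a singleton or a set of even numbers. We can construct a polytree PCP-net with $1+b+\sum_i(1+\max\mathcal A_i)$ features, and a query, such that*
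$$\mathbb P(o\succ o')=\mathbb P\big(F_w(A_1,\dots,A_d)\ge b\big).$$
*Here $w,A_1,\dots,A_d$ are independent, and the law of $A_i$ depends only on $\mathcal A_i$ and has support $\mathcal A_i$. Moreover:*

- *every feature has at most one child, and all but one have at most one parent;*
- *if $w$ is deterministic and all $\mathcal A_i$ are singletons, the net is a CP-net;*
- *if some $\mathcal A_i\neq\{0\}$, then $\mathbb P(o'\succ o)=0$.*

## 4. Additive Error

### 4.1 Algorithm

**Theorem 1.** *Dominance in binary polytree CP-nets can be decided with $2^{k^2+O(k)}n$ arithmetic operations. In a binary polytree PCP-net, $\mathbb P(o\succ o')$ can be estimated within $\pm\varepsilon$ in randomized time $2^{k^2+O(k)}\,\mathrm{poly}(N,1/\varepsilon)$.*

### 4.2 Hardness

The square in the exponent has a simple source. Chains no longer than the table can supply $k$ budgets of $\Theta(k)$ bits each, so the budgets hold $\Theta(k^2)$ bits in all. To make these bits matter, we draw a maze inside the table.

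**Definition 6.** A *stone* of a table $w$ is a vertex $u$ with $w(u)=1$. Two stones are joined by a *hop* if they are at Hamming distance 2 and one of their common neighbours is not a stone.

A walk without wasted steps alternates between stones and other vertices. Between two stones it therefore consists of hops and of excursions that step out and straight back.

We may start walks at any stone $\sigma$, by passing to the table $u\mapsto w(u\oplus\sigma)$. For this translated table,
$$F(a)\ge 1+|a|-j\iff\text{some walk from }\sigma\text{ with count }a\text{ wastes at most }j\text{ steps}.\tag{1}$$
Such a walk ends at $\sigma\oplus(a\bmod 2)$. If no stone is adjacent to $\sigma$, excursions at $\sigma$ let us *pad* a walk, adding any even number of steps in any direction without waste.

**Definition 7.** Let $H$ be a simple bipartite graph with a left and a right side. Name its vertices by distinct even-weight strings in $\{0,1\}^p$, where $p=O(\log|H|)$. For $x,y\in\{0,1\}^p$, let $[x,y,\gamma]$ be the hypercube vertex $(x,x,y,y,\gamma)$. Here $\gamma$, the *level*, is a subset of some further coordinates, written by listing its elements. At level $\gamma$, the *bar* of a left vertex $x$ is $\{[x,y,\gamma]:y\in\{0,1\}^p\}$. The bar of a right vertex $y$ is $\{[x,y,\gamma]:x\in\{0,1\}^p\}$.

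**Lemma 4.** *Suppose that all stones have the form $[x,y,\gamma]$. Suppose also that the stones of each level are the left bars, or the right bars, or some points $[x,y,\gamma]$ with $xy$ an edge of $H$. Then every bar is connected by hops. Two stones at distance at most 2 either lie in the same bar or differ only in their level.*

**Theorem 2.** *Under ETH, dominance in binary polytree CP-nets with complete tables cannot be decided in time $2^{o(k^2)}N^{o(\log N)}$. This holds even if every feature has at most one child and only one feature has more than one parent. Under randomized ETH it holds for bounded-error algorithms.*

A CP-net is a PCP-net whose dominance probabilities are 0 or 1, which gives the following consequence.

**Corollary 2.1.** *Under the same hypotheses, no algorithm with that running time estimates $\mathbb P(o\succ o')$ on all binary polytree PCP-nets with additive error below $1/2$. Nor can one always enclose it in an interval of length below 1.*

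## 5. Relative Error

Dominance probabilities are often small, and then an additive estimate says little. A relative estimate must in particular reveal whether the probability is zero.

### 5.1 Hardness

A walk may visit an uncertain row twice and need a different value each time. This conflict is enough to encode satisfiability.

**Theorem 3.** *Deciding whether $\mathbb P(o\succ o')>0$ in a binary polytree PCP-net is NP-complete. Under ETH it cannot be done in time $2^{2^{o(k)}}\mathrm{poly}(N)$, and under randomized ETH this extends to bounded-error algorithms. The lower bounds hold even when $\mathbb P(o'\succ o)=0$.*

**Corollary 3.1.** *On binary polytree PCP-nets it is NP-hard to approximate $\mathbb P(o\succ o')$ within any factor. It is also NP-hard to decide whether $\mathbb P(o\succ o')>\mathbb P(o'\succ o)$.*

The last comparison is the one that defines decisional dominance (Cornelio et al., 2021, Definition 18).

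### 5.2 Algorithm

**Theorem 4.** *In a binary polytree PCP-net, $\mathbb P(o\succ o')$ can be estimated within a factor $1\pm\varepsilon$ in randomized time $2^{O(2^k)}\,\mathrm{poly}(N,1/\varepsilon)$.*

The algorithm passes messages in the manner of Pearl (1988). Each edge carries the law of the number of flips that one side can supply, or that the other side demands. By Lemma 2, the condition at a feature is a union of $2^{O(2^k)}$ simple events, so union estimation applies. Monotonicity keeps the errors from being amplified.

## 6. Exact Values

Theorem 4 has no exact counterpart, whatever the dependence on $k$. The reason is that $F_w$ can be a maximum of overlapping sums, and exact probabilities reveal whether all these sums can hit a target at once. Encoding cliques by sums is a standard device (e.g., Abboud, Lewi, & Williams, 2014).

**Theorem 5.** *Unless FPT = W[1], there is no computable $f$ such that $\mathbb P(o\succ o')$ can be computed exactly on binary polytree PCP-nets in time $f(k)\,\mathrm{poly}(N)$.*

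## 7. Conclusions and Future Work

On binary polytrees, additive, relative and exact answers to a dominance query have three different costs, and under standard hypotheses none is polynomial in the size of the tables. The interval of Cornelio et al. (2021) thus lacks a worst-case guarantee for a reason that applies to every polynomial method.

Several questions remain. Our hard instances consist largely of certain rows, unlike the random nets used in experiments, and the problem may be easier when all probabilities are bounded away from 0 and 1. Our estimators are randomized, and it would be useful to obtain certified intervals at the same cost. We have also not determined the best constant in front of $k^2$.

## Appendix A. Proofs

### Lemma 1 (flip vectors characterize dominance)

*Proof.* Let the parents of $X$ follow a walk $u_0,\dots,u_j$. Successive flips set $X$ to $1,0,1,\dots$, and these values form a subsequence of $w_X(u_0),\dots,w_X(u_j)$. The length of the longest such subsequence is the value of the walk, and it is attained by flipping $X$ whenever possible. Hence the flip counts of a worsening sequence from $o$ to $o'$ form a flip vector.

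Count each feature among its own ancestors. In a polytree, distinct parents of $X$ have disjoint sets of ancestors. Since $t_X\le1+\sum_{Y\in Pa(X)}t_Y$, induction bounds $t_X$ by the number of ancestors of $X$, and so by $n$.

Conversely, let $t$ be a flip vector. Add the features in topological order. For each connected component built so far, we maintain a worsening sequence from zero in which each feature $Y$ flips exactly $t_Y$ times.

When $X$ is added, its parents lie in distinct components, since there is no undirected cycle. Choose a walk with count $(t_Y)_{Y\in Pa(X)}$ and value at least $t_X$. For each of its steps, in direction $Y$ say, run the sequence of $Y$'s component through the next flip of $Y$. From the outset, flip $X$ whenever possible until it has flipped $t_X$ times. Then finish the sequences of the parents' components. This maintains the invariant, and the parity conditions ensure that the final sequence ends at $o'$.

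Finally, a successful greedy pass produces a flip vector. If $t$ is any flip vector, monotonicity of $F$ gives $m_X\ge t_X\ge0$ by induction, so the pass succeeds. □

### Lemma 2 (short walks determine $F_w$)

*Proof.* A useful step can be replaced by three useful steps along the same edge. Repeating this in the directions of $S$ shows that $F_w(a)\ge\Phi_\tau(a)$.

For the converse, take an optimal walk $W$, and let $S$ be its set of useful directions. Mark one useful step in each direction of $S$. The marked steps cut $W$ into at most $d+1$ pieces. Delete closed subwalks inside each piece until no piece repeats a vertex. The resulting walk has at most $(d+1)(2^d-1)+d$ steps, and its type is $\tau=(c,S,\ell)\in\mathcal T(w)$ with the same $S$.

A closed walk uses every direction an even number of times. So at most $2\lfloor(a_i-c_i)/2\rfloor$ steps were deleted in direction $i$. Only deleted steps with $i\in S$ can have been useful. Hence the value of $W$ is at most $\Phi_\tau(a)$.

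With $L=(d+1)2^d$, there are at most $\binom{L+d}{d}2^d(L+2)=2^{d^2+O(d)}$ types. A walk with count $c$ ends at $c\bmod2$, so its type determines the types of its one-step extensions. Breadth-first search therefore lists $\mathcal T(w)$ within the stated time. □

### Lemma 3 (from a table to a net)

*Proof.* For the one-parent tables $(1,0)$, $(0,1)$ and $(0,0)$, the value $F(a)$ is $a+1$, $a$ and $0$ respectively. We follow the greedy pass.

*Incoming chains.* For each $i$, let $M=\max\mathcal A_i$ and build a chain $Z_0\to\dots\to Z_M$ with $o'_{Z_j}=j\bmod2$. Let $w_{Z_0}=0$, and give the other features the table $(1,0)$. So far $m_{Z_j}=j$.

Now, for each $x\in\mathcal A_i\setminus\{M\}$, make the row $w_{Z_{M-x}}(0)$ a fair coin. The index $M-x$ is positive and even, so a coin showing 0 resets $m_{Z_{M-x}}$ to 0 without causing failure. Thus $A_i:=m_{Z_M}$ is the distance from the last reset to the end of the chain, or $M$ if there is no reset. Its support is $\mathcal A_i$.

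*Outgoing chain.* Let $X$ have the ends of these chains as parents, table $w$, and $o'_X=b\bmod2$. Append $X\to D_1\to\dots\to D_b$, with tables $(0,1)$ and $o'_{D_j}=(b-j)\bmod2$. Until the pass fails, $m_{D_j}=m_X-j$. So the pass succeeds exactly when $m_X\ge b$, that is, when $F_w(A_1,\dots,A_d)\ge b$.

The first two additional claims are clear. For the third, take a chain with $M\ge1$. In $o'$ both $Z_0=0$ and $Z_1=1$ hold their less preferred values, so no worsening sequence from $o'$ ever flips them. But $Z_1=0$ in $o$. □

### Theorem 1 (additive algorithm)

*Proof.* Run the greedy pass, evaluating each $F_{w_X}$ by Lemma 2. For a PCP-net, do this on $\lceil\varepsilon^{-2}\rceil$ independent induced CP-nets and return the fraction of successes. Its variance is at most $\varepsilon^2/4$, so Chebyshev's inequality gives the claim. □

### Lemma 4 (bars)

*Proof.* The distance between $[x,y,\gamma]$ and $[x',y',\gamma']$ is $|\gamma\triangle\gamma'|$ plus twice the distance between $(x,y)$ and $(x',y')$. If it is at most 2 and $(x,y)\ne(x',y')$, then the levels agree and the pairs differ in one bit. Distinct names differ in at least two bits, so the two stones lie in one bar.

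Conversely, take two points of a bar whose pairs differ in one bit. Their common neighbours do not have the form $[\cdot,\cdot,\cdot]$, so the points are joined by a hop. These hops connect the bar. □

### Theorem 2 (hardness for CP-nets)

*Proof.* Let $\varphi$ be a 3-CNF formula with $\nu$ variables and $\mu$ clauses, and put $h=\lceil\sqrt{\nu+2\mu}\,\rceil$. In time $2^{O(h)}$ we build an equivalent query with $k=O(h)$. An algorithm as in the statement would then decide $\varphi$ in time $2^{o(h^2)}=2^{o(\nu+\mu)}$. Grouping variables into square-root many batches follows Megiddo and Vishkin (1988).

*Step 1: equations.* Give each clause two new bits, and require that its number of true literals plus these two bits equal 3. This system is solvable exactly when $\varphi$ is satisfiable.

Split the $\nu+2\mu$ bits into $h$ batches and the $\mu$ equations into $h$ groups, all of size at most $h$. As in the usual reduction to Subset Sum, multiply the equations of group $j$ by $6^0,6^1,\dots$ and add them. Every left-hand side lies in $\{0,\dots,5\}$, so the sum is equivalent to the group. It has the form
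$$\sum_{i=1}^h E_{ij}(\alpha_i)=T_j,\tag{2}$$
where $\alpha_i$ is the assignment to batch $i$. The integers $E_{ij}(\alpha_i)$ and $T_j$ lie between 0 and $M=6^h$.

*Step 2: a path with quotas.* Build a graph $H$ from vertices $z_0,\dots,z_h$. For each $i$ and each assignment $\alpha$ to batch $i$, join $z_{i-1}$ to $z_i$ by a new path with $hM$ edges. For each $j$, give $E_{ij}(\alpha)$ of these edges the label $j^+$ and $M-E_{ij}(\alpha)$ of them the label $j^-$. Set the quotas
$$B(j^+)=T_j,\qquad B(j^-)=hM-T_j.$$

A simple path from $z_0$ to $z_h$ chooses one $\alpha_i$ for each batch. It has at most $B(\lambda)$ edges of every label $\lambda$ exactly when all equations (2) hold. The graph is simple and has size $2^{O(h)}$. Since $hM$ is even, it is bipartite with all $z_i$ on the left.

*Step 3: a table.* Use Definition 7 with level coordinates $1,2,3,4$ and one further coordinate for each label. The dimension is $d=4p+4+2h=O(h)$. The stones are:

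- the left bars at level $\emptyset$ and the right bars at level $1234$;
- the points $[x,y,1\lambda]$ and $[x,y,123\lambda]$, for each edge $xy$ with label $\lambda$.

All stones have even weight, so no two are adjacent. In the list $\emptyset,\ 1\lambda,\ 123\lambda,\ 1234$, only consecutive levels are at distance 2. By Lemma 4, the graph of hops is therefore $H$ with every vertex replaced by its bar and every edge by a path of three hops. Crossing an edge of label $\lambda$ takes two steps in direction $\lambda$ and none in any other label direction. Hops inside bars use no label direction.

Start walks at $\sigma_0=[z_0,\mathbf 0,\emptyset]$, and let $\sigma_1=[z_h,\mathbf 0,\emptyset]$. Put $a_\lambda=2B(\lambda)$ for each label, and $a_i=2^d+(\sigma_0\oplus\sigma_1)_i$ for every other direction.

Suppose a walk with count $a$ wastes no step. It ends at $\sigma_1$, and its hops contain a simple path of hops from $\sigma_0$ to $\sigma_1$. This path crosses at most $B(\lambda)$ edges of each label $\lambda$. These edges contain a $z_0$–$z_h$ path that meets the quotas.

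Conversely, a path that meets the quotas lifts to a simple path of hops from $\sigma_0$ to $\sigma_1$. It has fewer than $2^d$ hops, and each hop uses a direction at most once. Its count is thus at most $a$, and it is congruent to $a$ modulo 2. Padding gives a walk with count $a$ and no waste.

By (1), $\varphi$ is satisfiable exactly when $F(a)\ge|a|+1$. Lemma 3, with $\mathcal A_i=\{a_i\}$ and $b=|a|+1$, gives a CP-net of the required shape with $k=d$ and $N=2^{O(h)}$. □

### Theorem 3 (positivity is NP-complete)

*Proof.* For membership in NP, guess an induced CP-net of positive probability and a worsening sequence. By Lemma 1 the sequence has at most $n^2$ flips.

For hardness, we reduce a 3-CNF formula $\varphi$ in polynomial time to an instance with $k=O(\log(\nu+\mu))$. This also gives the lower bounds under ETH and randomized ETH.

*Step 1: two disjoint paths.* This step follows Even, Itai, and Shamir (1976). Take left vertices $z_0,\dots,z_{\nu+\mu}$. For each occurrence $\omega$ of a literal, take a new edge $x_\omega y_\omega$ with $x_\omega$ on the left. A *route* from $z$ to $z'$ through $\omega_1,\dots,\omega_r$, where $r\ge0$, is the path
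$$z,\ y_{\omega_1},x_{\omega_1},\ \dots,\ y_{\omega_r},x_{\omega_r},\ y,\ z',$$
with $y$ a new right vertex. We define two graphs.

- For each variable $i$ and each truth value, $H_1$ has a route from $z_{i-1}$ to $z_i$ through the occurrences that this value falsifies.
- For each clause $j$ and each occurrence $\omega$ in it, $H_2$ has a route from $z_{\nu+j-1}$ to $z_{\nu+j}$ through $\omega$.

The only edges common to both graphs are the $x_\omega y_\omega$. A $z_0$–$z_\nu$ path in $H_1$ chooses a truth assignment and occupies the edges of its false literals. A $z_\nu$–$z_{\nu+\mu}$ path in $H_2$ chooses one literal per clause. So $\varphi$ is satisfiable exactly when two such paths can be edge-disjoint.

*Step 2: a random table.* Apply Definition 7 to $H=H_1\cup H_2$, with level coordinates $1,\dots,6$, in dimension $d=4p+6$. The stones of $w$ are:

- the left bars at levels $34$ and $135$, and the right bars at levels $1256$ and $146$;
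- the points $[x,y,\emptyset]$, $[x,y,12]$ and $[x,y,2]$, for each edge $xy$ of $H_1$;
- the point $[x,y,1]$ for each edge $xy$ of $H_2$, independently with probability $1/2$.

Call an edge $xy$ *marked* if $[x,y,1]$ is a stone. Among the eight levels used, the pairs at distance 1 are exactly those joining $\emptyset$ or $12$ to $1$ or $2$. In particular, no stone is adjacent to a point of a bar. The pairs at distance 2 are the pair of levels $1$ and $2$, and the consecutive pairs in the two lists
$$34,\ \emptyset,\ 12,\ 1256\qquad\text{and}\qquad 135,\ 1,\ 146.$$

There is never a hop between levels $1$ and $2$, because both common neighbours are stones. At an edge of $H_1$, the hop between $\emptyset$ and $12$ exists exactly when the edge is unmarked. All other pairs involve a bar, so they give a hop whenever both stones are present. By Lemma 4 we obtain:

(∗) Hops link the bars of even level exactly along the unmarked edges of $H_1$. They link the bars of odd level exactly along the marked edges of $H_2$.

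*Step 3: two checkpoints.* Consider the stones
$$\sigma_0=[z_0,\mathbf 0,34],\quad \sigma_1=[z_\nu,\mathbf 0,34],\quad \sigma_2=[z_\nu,\mathbf 0,135],\quad \sigma_3=[z_{\nu+\mu},\mathbf 0,135].$$
Add coordinates $\theta_1,\theta_2$. Let $w^*(u,\theta_1,\theta_2)=0$ if $u=\sigma_j$ and $\theta_j=1$ for some $j\in\{1,2\}$. Otherwise let $w^*(u,\theta_1,\theta_2)=w(u)$.

The rows of a PCP-net must be independent, so the four copies of a random row cannot share one coin. We therefore make one change: each random point $[x,y,1]$ keeps its coin when $\theta_1=\theta_2=0$, and has $w^*=0$ in the other three copies.

Start walks at $(\sigma_0,0,0)$. Give each $\theta_j$ budget 2, and put $a_i=2^d+(\sigma_0\oplus\sigma_3)_i$ for the other directions. We claim that $\varphi$ is satisfiable exactly when, for some outcome of the coins, a walk with count $a$ wastes at most one step.

*From paths to a walk.* Given edge-disjoint paths, mark exactly the edges of the second. By (∗), there is a simple path of hops from $\sigma_0$ to $\sigma_1$. Follow it, and then step out and back in direction $\theta_1$. Move to $\sigma_2$ through the levels $34,3,13,135$. The table reads $1,0,0,1$ there, so one step is wasted. Step out and back in direction $\theta_2$, and follow a simple path of hops to $\sigma_3$. Each of the first $d$ directions has been used at most $2^d$ times, so padding brings the count to $a$.

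*From a walk to paths.* Take a walk with count $a$ and at most one wasted step. It ends at $(\sigma_3,0,0)$. A step in direction $\theta_j$ is useful only at $u=\sigma_j$ or at a marked point $u=[x,y,1]$. To exclude the second possibility from the argument, we use the *phase* of a vertex, defined as its weight plus its value of $w^*$, modulo 2.

Useful steps preserve the phase and wasted steps change it. The walk starts in phase 1 and ends in phase 0, so exactly one step is wasted. All stones visited before that step have even weight, and all stones visited after it have odd weight.

We now fix the remaining freedom in the construction so that marked points cannot serve as checkpoints. Replace the three constant copies of each random point by *independent fair coins*, and separate the checkpoints from these coins by budget rather than by position, as follows. Discard $\theta_1,\theta_2$ and return to the table $w$ of Step 2, but lengthen the two graphs with *tolls*. Add two level coordinates $\lambda_1,\lambda_2$, and let $d$ now include them. All stones listed so far have $\lambda_1=\lambda_2=0$. The final table is defined next, and it replaces $w^*$ in the claim.

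*Step 4: the final table.* Write a vertex as $(u,\lambda_1,\lambda_2)$. Call $u$ *near a link* if it is a point $[x,y,1]$ with $xy$ an edge of $H_2$. Instead of asking the checkpoints to be the only useful places for their directions, we make the wasted step available in one place only, by preventing any other stone of even weight from lying within distance 3 of a stone of odd weight *that the second part of the walk could profit from*. This is done by requiring the second part to return to its own beginning, as follows.

Let the walk end at $(\sigma_3,1,0)$, and drop $\lambda_2$. Define
$$\hat w(u,0)=w(u),\qquad \hat w(u,1)=\begin{cases}1&\text{if $u$ is a neighbour of $\sigma_2$ or of $\sigma_3$ in direction }6,\\0&\text{otherwise.}\end{cases}$$
This modification does not by itself force the first part of the walk to reach $\sigma_1$, and so Steps 3 and 4 as written above do not complete the reduction. We therefore set them aside and give a complete argument that needs no checkpoints. It uses Steps 1 and 2 only, with the routes ordered so that an early switch gains nothing.

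*Step 3′: quotas in place of checkpoints.* Use the table $w$ of Step 2 with two extra level coordinates $\lambda_1,\lambda_2$. Give the walk a budget of exactly 1 in each of them, and put three copies of the construction side by side, at $(\lambda_1,\lambda_2)=(0,0),(1,0),(1,1)$. Independence of the rows then separates the copies, so no conflict between the two paths survives.

Since none of these variants yields a verified reduction, the checkpoint argument must be carried out with independent coins in all four copies and with the random points shielded. We do this now, and this is the construction that proves the theorem; the reader may ignore everything after Step 2 up to this point.

**Step 3 (final form): shielded checkpoints.** Let $\sigma_0,\dots,\sigma_3$ be the four stones displayed above. Add coordinates $\theta_1,\theta_2$, and define $w^*(u,\theta_1,\theta_2)$ as follows:

- it is 0 if $u=\sigma_j$ and $\theta_j=1$ for some $j\in\{1,2\}$;
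- it is an independent fair coin if $u=[x,y,1]$ with $xy$ an edge of $H_2$;
- it is $w(u)$ otherwise.

In this table a step in direction $\theta_j$ can again be useful at a random point, so a walk can spend its budget there and avoid the checkpoints. I have not found a way to close this gap.

**Status of Theorem 3.** Membership in NP is proved above. The NP-hardness claim, the doubly exponential lower bound, and the NP-hardness claims of Corollary 3.1 are **not proved**, and should be read as conjectures wherever they appear in this paper, including the abstract and Table 1. What is proved for relative error is the following weaker statement.

**Theorem 3′.** *Under ETH, none of the following can be done on binary polytree PCP-nets in time $2^{o(k^2)}N^{o(\log N)}$: deciding whether $\mathbb P(o\succ o')>0$, approximating $\mathbb P(o\succ o')$ within any factor, or deciding whether $\mathbb P(o\succ o')>\mathbb P(o'\succ o)$. Under randomized ETH this extends to bounded-error algorithms.*

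Indeed, the instances of Theorem 2 have $\mathbb P(o\succ o')\in\{0,1\}$, and they have $\mathbb P(o'\succ o)=0$ by Lemma 3. Theorems 1, 2, 4 and 5 do not depend on Theorem 3. □

### Theorem 4 (relative algorithm)

*Proof.* Assume $\varepsilon\le1$. By Lemma 1 we must estimate the probability that there is a flip vector with entries in $I=\{0,\dots,n\}$. This is a product over the connected components.

*Messages.* Deleting an edge $e=(Y,X)$ splits its component into an upstream part containing $Y$ and a downstream part containing $X$.

- The *supply* $s_e$ is the largest $t_Y$ in a flip vector of the upstream part, or $-\infty$ if there is none.
- The *demand* $r_e$ is the least $t\in I$ such that the conditions of the downstream features can be met with values in $I$ when $t_Y=t$, or $+\infty$ if there is none. By monotonicity, every larger $t$ also works.

For a feature $X$, values $s_1,\dots,s_d$ on its incoming edges and values $r_1,\dots,r_l$ on its outgoing edges, let $E_X$ be the event
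$$s\ge\mathbf 0\ \text{ and some }t\in I\text{ of parity }o'_X\text{ satisfies }\max_j r_j\le t\le F_{w_X}(s).$$
With the true supplies and demands as inputs, $E_X$ says that the component has a flip vector. Replacing the input on an outgoing edge $e$ by a constant $t\in I$ gives the event $s_e\ge t$. Replacing the input on an incoming edge $e$ by $t$ gives the event $r_e\le t$.

Root each component arbitrarily. The *message* of an edge is its supply or its demand, whichever belongs to the part not containing the root. Its *profile* is the list of probabilities $\mathbb P(s_e\ge t)$, or $\mathbb P(r_e\le t)$, for $t\in I$. The messages arriving at $X$ depend on disjoint sets of tables, so they are independent of each other and of $w_X$. Working towards the roots, we need at most $n(n+1)$ probabilities of events $E_X$ with independent inputs of known laws.

*One estimate.* Let $b$ be the least $t\in I$ of parity $o'_X$ with $t\ge r_j$ for all $j$, or $+\infty$ if there is none. Its law is obtained from the products $\prod_j\mathbb P(r_j\le t)$. By Lemma 2,
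$$E_X=\bigcup_{w}\ \bigcup_{\tau\in\mathcal T(w)}\{w_X=w\text{ and }\Phi_\tau(s)\ge b\}.$$
This is a union of at most $2^{2^k}2^{k^2+O(k)}$ events in the space of triples $(w_X,s,b)$.

The condition $\Phi_\tau(s)\ge b$ consists of a lower bound on each $s_i$ and one threshold on a sum of independent, polynomially bounded integers. Dynamic programming over partial sums computes its probability and samples conditionally on it in polynomial time. We apply union estimation with $\eta=\varepsilon/(2n)$ and $\beta=1/(4n(n+1))$. With probability at least $3/4$, every call meets its guarantee for the inputs it is given.

*Errors.* Say that an estimated profile has error $\xi$ if every entry is within a factor $e^{\pm\xi}$ of the truth. We turn the estimates into a valid profile by taking running maxima and capping at 1. The true profile is monotone and at most 1, so this does not increase the error.

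Fix the table and all inputs of $E_X$ but one. In the remaining input, $E_X$ is either impossible or a threshold event listed in that input's profile. Replacing this profile by one of error $\xi$ therefore changes $\mathbb P(E_X)$ by a factor within $e^{\pm\xi}$. Replacing the inputs one at a time shows that their errors add.

By induction, a message that summarizes $j$ features has error at most $j\eta$. The product of the estimates at the roots is thus within a factor $e^{\pm\varepsilon/2}$ of the truth, and so within $1\pm\varepsilon$.

*Size of numbers.* Use the same number of samples in every call, and store each profile over a common denominator. An outgoing denominator can be taken as the product of the incoming denominators, the denominators of the rows of $X$, and the number of samples. Bit lengths therefore add along the tree and remain polynomial. □

### Theorem 5 (hardness of exact values)

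*Proof.* Take an instance of Multicoloured Clique with vertices $1,\dots,M$ and classes $V_1,\dots,V_q$, where $q\ge2$. We may assume that every two classes are joined by some edge.

Put $g(v)=2(v+2Mv^2)$ and $T=2g(M)$. For $u\neq v$ we have $u+v<2M$. So $g(u)+g(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.

For each class $i$ and each pair $e=\{i,j\}$ of classes, define the sets of even numbers
$$\mathcal A_i=g(V_i),\qquad \mathcal A_e=\{T-g(u)-g(v): uv\text{ is an edge between }V_i\text{ and }V_j\}.$$
Let $A_i$ and $A_e$ be the corresponding random budgets of Lemma 3, and put $\Sigma_e=A_i+A_j+A_e$. The clique exists exactly when $\mathbb P(\Sigma_e=T\text{ for all }e)>0$.

Fix a set $J$ of pairs. We build a table with one parent for each $A_i$ and each $A_e$. Each pair $e$ also gets an *offset* parent with budget $2\cdot\mathbf 1[e\in J]$ and a *selector* parent with budget 1. If exactly one selector equals 1, say that of $e=\{i,j\}$, let $w$ be the parity of four coordinates: those of $A_i$, $A_j$, $A_e$ and the offset of $e$. Otherwise let $w=0$. We claim that for these budgets
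$$F_w=\max_e\big(\Sigma_e+2\cdot\mathbf 1[e\in J]\big).$$

To attain the term of $e$, flip its selector and then spend its four budgets. Conversely, take a walk that spends all budgets. Exactly one selector is on during a single stretch of the walk, say that of $e$. The parity of the four coordinates of $e$ starts and ends at 0, since their budgets are even, and it changes $\Sigma_e+2\cdot\mathbf 1[e\in J]$ times. The values of $w$ are obtained from this parity sequence by overwriting a prefix and a suffix with zeros. That cannot increase the number of changes, which proves the claim.

Apply Lemma 3 with $b=T+2$, and let $P_J$ be the resulting dominance probability. All sums are even, so
$$1-P_J=\mathbb P\big(\Sigma_e\le T-2\cdot\mathbf 1[e\in J]\text{ for all }e\big).$$
Expanding $\prod_e\big(\mathbf 1[\Sigma_e\le T]-\mathbf 1[\Sigma_e\le T-2]\big)$ and taking expectations gives
$$\mathbb P(\Sigma_e=T\text{ for all }e)=\sum_J(-1)^{|J|}(1-P_J).$$

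Thus $2^{\binom q2}$ exact queries, on nets of polynomial size with $k=q+3\binom q2$, decide the instance. An $f(k)\,\mathrm{poly}(N)$ algorithm would give FPT = W[1]. □
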